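\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Bounds on the Rank Growth of Modifications\\
in Riccati-Type Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active-set solvers for Model Predictive Control (MPC) can modify a Riccati
factorization cheaply because a step of the Riccati recursion never increases
the rank of a modification. Related recursions, such as those for
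multiplicative noise or packet losses, lack this property. In this paper it is
determined how much of it can survive. The steps considered are all real
analytic, concave maps from positive definite to positive semidefinite
matrices. Let $\delta$ be the distance, measured in rank, from such a step to
the nearest deterministic Riccati step, and let $r$ be the largest rank of a
modification that it can produce. It is proved that, in the worst case, a
modification of rank $k$ is turned into one of rank at least
$\min\{2k,k+\delta,r\}$ and at most $\min\{k+\delta,r\}$. Both bounds are
attained. Hence, below saturation, the only way to avoid a doubling of the rank
is to be a Riccati step up to a term of low rank. For steps of full rank in
generic time-varying coordinates, the worst case occurs at every stage of the
horizon.
\end{abstract}

\section{Introduction}

In Model Predictive Control (MPC), most of the on-line work is usually spent on
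linear-quadratic subproblems, and these can be solved by the Riccati recursion.
Two consecutive subproblems in an active-set (AS) solver are almost the same,
so it is attractive to correct the old cost-to-go matrices $P_t$ instead of
computing new ones. Whether this pays off depends on the rank of the correction
as it travels backwards along the horizon.

That the Riccati recursion does not increase the rank of a difference was
already the basis of the Chandrasekhar algorithms in~\cite{morf}. It was brought
to AS methods in~\cite{nielsen13}. In~\cite{nielsen17}, Nielsen and Axehill
prove it for positive semidefinite weights, where the KKT matrix may be
singular: an update or downdate of $P_{t+1}$ of rank at most $k$ gives one of
$P_t$ of rank at most $k$. They also show that the rank grows at most additively
when the working set is changed at several stages, and point out that
re-computation may be preferable once it approaches the state dimension. Blocked
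and parallel modification algorithms are given in~\cite{pas1,pas2}. All these
works concern deterministic dynamics. Random system matrices~\cite{koning} and
lost measurements~\cite{sinopoli} lead to more general recursions, which are
often studied through their concavity,~\cite{damm}. For these the rank can grow.
One might still hope for useful classes in which it grows slowly, say from $k$
to $3k/2$.

Maps that do not increase the rank of differences at all are studied in the
geometry of matrices, starting with Hua~\cite{hua}. The maps between spaces of
real symmetric matrices that send differences of rank one to differences of rank
one are determined in~\cite{legisa}. The condition ``rank at most one'' is
treated for $2\times2$ Hermitian matrices in~\cite{mori2}, and the closely
related order embeddings of matrix domains are described in~\cite{mori1,semrl}.
These classifications are the closest earlier results. They require exact
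preservation, and do not apply when the rank may increase even by one.

The main contribution in this paper is a sharp lower bound on the growth of the
rank, valid for every real analytic, concave step from positive definite to
positive semidefinite matrices. Let $d(k)$ be the largest rank that the step
produces from a modification of rank $k$, let $r$ be the maximum of $d$, and let
$\delta$ be the distance in rank from the step to those treated
in~\cite{nielsen17}. It is shown that
\[
 \min\{2k,\;k+\delta,\;r\}\;\le\; d(k)\;\le\;\min\{k+\delta,\;r\}.
\]
In particular, if $d(k)=k+c<\min\{2k,r\}$ for a single $k$, then there is one
convex, deterministic linear-quadratic stage whose Riccati step differs from the
given step by rank at most $c$, at every argument. Constant and additive growth,
the two behaviors found in~\cite{nielsen17}, are therefore the only alternatives
to doubling in this class. The bounds concern exact ranks. They limit methods
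that propagate a low-rank correction, and are not operation counts for arbitrary
algorithms.

Throughout, $\Sy^n$, $\Sy^n_+$ and $\Sy^n_{++}$ are the real symmetric, positive
semidefinite and positive definite matrices of order $n$. The Moore-Penrose
pseudo-inverse is marked by $\dagger$, $e_i$ is a unit vector, and
$\mathrm{D}E[\Delta]$ is the derivative of a function $E(P)$ in the direction
$\Delta$.

The class of steps is defined in Section~\ref{sec:prob}, and basic properties,
including the upper bound, are collected in Section~\ref{sec:prel}. The lower
bound is derived in Section~\ref{sec:main} and applied to a whole horizon in
Section~\ref{sec:hor}. Section~\ref{sec:ex} contains extremal examples, and
Section~\ref{sec:concl} concludes the paper.

\section{Problem Formulation}
\label{sec:prob}

Consider one stage with state $x\in\R^m$, free control input $w\in\R^{n_w}$ and
successor state $y=Ax+Bw\in\R^n$. The number $n_w\ge0$ is arbitrary. Given a
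weight $Q\in\Sy_+^{m+n_w}$, the \emph{Riccati step} $R:\Sy^n_{++}\to\Sy^m_+$ is
defined by
\begin{equation}
 x^TR(P)x\triangleq\min_w\;
 \begin{bmatrix}x\\w\end{bmatrix}^TQ\begin{bmatrix}x\\w\end{bmatrix}
 +(Ax+Bw)^TP(Ax+Bw). \label{eq:ric}
\end{equation}
As in~\cite{nielsen17}, it is a generalized Schur complement,
\[
 R(P)=F-HG^\dagger H^T,\qquad
 \begin{bmatrix}F&H\\H^T&G\end{bmatrix}\triangleq
 Q+\begin{bmatrix}A&B\end{bmatrix}^TP\begin{bmatrix}A&B\end{bmatrix}.
\]
The null space of $G$ is the same for all $P\succ0$. Hence $R$ and the gain
$K=-G^\dagger H^T$ are real analytic, and the optimality of $K$ gives
\begin{equation}
 \mathrm{D}R[\Delta]=(A+BK)^T\Delta\,(A+BK). \label{eq:dric}
\end{equation}

\begin{definition}
A \emph{concave step} is a real analytic map $f:\Sy^n_{++}\to\Sy^m_+$ such that
$P\mapsto x^Tf(P)x$ is concave for every $x\in\R^m$.
\end{definition}

Riccati steps are concave steps, since~\eqref{eq:ric} is a minimum of affine
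functions of $P$. By the same arguments, a concave step is obtained when the
last term in~\eqref{eq:ric} is replaced by the expectation of $y^TPy$, where
\begin{equation}
 y=Ax+Bw+\sum_{i}\xi_i\,(A_ix+B_iw) \label{eq:noise}
\end{equation}
and the $\xi_i$ are uncorrelated with zero mean and unit variance. The class is
closed under sums, and it contains non-rational maps such as $P\mapsto P^{1/2}$.
No underlying model such as~\eqref{eq:noise} is assumed in what follows.

For a concave step $f$, define
\begin{align}
 d(k)&\triangleq\max\big\{\rank\big(f(P+VV^T)-f(P)\big)\;\big|\;
        P\succ0,\ V\in\R^{n\times k}\big\},\\
 r&\triangleq d(n),\\
 \delta&\triangleq\min_{R}\;\max_{P\succ0}\;\rank\big(f(P)-R(P)\big),
\end{align}
where $R$ ranges over all Riccati steps. The function $d$ is non-decreasing,
with $d(0)=0$ and $d(k)=r$ for $k\ge n$. It covers downdates as well, since the
two arguments can be interchanged. The number $\delta$ will be called the
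\emph{defect} of $f$. The problem is to relate $d$ to $\delta$.

\section{Preliminaries}
\label{sec:prel}

\subsection{Modifications and derivatives}

Let $\Phi_P(\Delta)$ denote the derivative of $f$ at $P$ in the direction
$\Delta$. Motivated by~\eqref{eq:dric}, a pair $(x,y)\in\R^m\times\R^n$ is
called \emph{deterministic at $P$} if
\begin{equation}
 x^T\Phi_P(\Delta)x=y^T\Delta y\quad\text{for all }\Delta\in\Sy^n.
\end{equation}
In that case $x$ determines $y$ up to sign, and concavity gives
\begin{equation}
 x^Tf(P')x-y^TP'y\;\le\;x^Tf(P)x-y^TPy\quad\text{for all }P'\succ0.
 \label{eq:max}
\end{equation}
Conversely,~\eqref{eq:max} implies that $(x,y)$ is deterministic at $P$.

\begin{lemma}
\label{lem:basic}
Let $f$ be a concave step, $P\succ0$ and $\Delta\succeq0$.
\begin{enumerate}
\item[(a)] $0\preceq f(P+\Delta)-f(P)\preceq\Phi_P(\Delta)$, and these two
matrices have the same null space. Furthermore, $\Phi_P(P)\preceq f(P)$.
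\item[(b)] The null space of $\Phi_P(I)$ is independent of $P$ and has dimension
$m-r$. For $x$ in this space, $f(P)x$ is independent of $P$.
\item[(c)] If $(x,y)$ is deterministic at $P$ and $\Delta y=0$, then
$f(P+\Delta)x=f(P)x$ and $(x,y)$ is deterministic at $P+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $s\mapsto x^Tf(P+s\Delta)x$ is concave and non-negative on
$[0,\infty)$, and hence non-decreasing. It lies below its tangent at $0$, and it
is constant on $[0,1]$ exactly when its derivative at $0$ vanishes. The last
claim follows from $0\preceq f(sP)\preceq f(P)-(1-s)\Phi_P(P)$ as
$s\downarrow0$.

(b) Every $\Delta\succeq0$ is dominated by a multiple of $I$. Hence
$\Phi_P(I)x=0$ and (a) give $f(P+\Delta)x=f(P)x$ for all $\Delta\succeq0$. By
analyticity $f(\cdot)x$ is constant, so $\Phi_{P'}(I)x=0$ for all $P'$. By (a),
the rank of $\Phi_P(I)$ is $d(n)$.

(c) Here $x^T\Phi_P(\Delta)x=0$, so the first claim follows from (a).
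Consequently $P'=P+\Delta$ also maximizes the left hand side of~\eqref{eq:max}.
\end{proof}

\subsection{The rank function}

By Lemma~\ref{lem:basic}(a), $d(k)$ is the maximal rank of $\Phi_P(VV^T)$. A
matrix $V$ with columns $v_1,\dots,v_k$ is called \emph{generic at $P$} if
\[
 \rank\sum_{i\in J}\Phi_P(v_iv_i^T)=d(|J|)
 \quad\text{for all }J\subseteq\{1,\dots,k\}.
\]
Each of these conditions fails only where a sum of squared minors vanishes. That
sum is analytic in $(P,V)$, polynomial in $V$, and not identically zero. Hence
the generic pairs $(P,V)$ form an open and dense set. Moreover, if some $V$ is
generic at $P$, then an open and dense set of $V$ is.

\begin{lemma}
\label{lem:d}
The increments $d(k)-d(k-1)$ are non-increasing in $k$, and
$d(k)\le\min\{k+\delta,r\}$.
\end{lemma}

\begin{proof}
Let $V$ have $k+1$ columns and be generic at $P$, and let $W_J$ be the range of
$\sum_{i\in J}\Phi_P(v_iv_i^T)$. The terms are positive semidefinite, so
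$W_{J\cup J'}=W_J+W_{J'}$ and $W_{J\cap J'}\subseteq W_J\cap W_{J'}$. Two
different sets of size $k$ give $d(k+1)\le2d(k)-d(k-1)$.

Next, let $R$ attain the defect and put $E\triangleq f-R$. On an open and dense
set of $P$, the rank of $E$ equals $\delta$. There, each $x\in\ker E(P)$ extends
to a smooth local solution of $E(P')x(P')=0$, and differentiation gives
$x^T\mathrm{D}E[\Delta]x=0$. By~\eqref{eq:dric}, $x^T\Phi_P(VV^T)x=0$ whenever
$E(P)x=0$ and $V^T(A+BK)x=0$. Since $\Phi_P(VV^T)\succeq0$, its rank is at most
$k+\delta$. This bound extends to all $P$ by continuity.
\end{proof}

\section{Lower Bound on the Rank Growth}
\label{sec:main}

The central case is when the last two non-zero increments of $d$ equal one.
Until Theorem~\ref{thm:main} it is therefore assumed that, for some $p\ge2$,
\begin{equation}
 d(p-2)=r-2,\qquad d(p-1)=r-1,\qquad d(p)=r. \label{eq:ass}
\end{equation}
It will be shown that $\delta\le r-p$. First, a $p$-dimensional space of
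deterministic pairs is found at each $P$ in an open set. Next, these pairs and
their costates are shown to lie in one linear space of dimension $n+p$ that does
not depend on $P$. Finally, a convex stage is constructed from that space.

It can be assumed that $m=r$. Indeed, by Lemma~\ref{lem:basic}(a) the limit
$f_*\triangleq\lim_{\varepsilon\downarrow0}f(\varepsilon I)$ exists and
$0\preceq f_*\preceq f(P)$. By Lemma~\ref{lem:basic}(b),
$f=f_*+U\bar fU^T$, where the $r$ columns of $U$ are an orthonormal basis of
$\range\Phi_P(I)$ and $\bar f$ is a concave step with the same function $d$. If
$\bar R$ is a Riccati step, then so is $f_*+U\bar RU^T$. The defect of $f$ is
thus at most that of $\bar f$.

\subsection{Finding the deterministic states}

\begin{lemma}
\label{lem:det}
Let $V\in\R^{n\times p}$ be generic at $P$. For each $i$, let $z_i$ span the
common null space of $\Phi_P(v_lv_l^T)$, $l\ne i$, and put
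$Z\triangleq[z_1,\dots,z_p]$. Then there is a matrix $Y=[y_1,\dots,y_p]$ such
that
\begin{equation}
 Z^T\Phi_P(\Delta)Z=Y^T\Delta Y\quad\text{for all }\Delta\in\Sy^n.
 \label{eq:ZY}
\end{equation}
The matrix $V^TY$ is diagonal and non-singular, and $Z$ and $Y$ have rank $p$.
The space $\cN(P)\triangleq\range Z$ does not depend on $V$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ass}, the null space that defines $z_i$ is a line and
$\Phi_P(v_iv_i^T)z_i\ne0$. Hence the $z_i$ are linearly independent. Introduce
the quadratic forms $\gamma_{ij}(v)\triangleq z_i^T\Phi_P(vv^T)z_j$. Then
$\gamma_{ii}(v_i)>0$, and $\gamma_{ii}(v_l)=0$ for $l\ne i$.

Let $i\ne j$. The common null space of $\Phi_P(v_lv_l^T)$, $l\ne i,j$, has
dimension two, so it is spanned by $z_i$ and $z_j$. Since $d(p-1)<m$, it
contains a non-zero null vector of $\Phi_P(vv^T)$ for \emph{every} $v$. Hence
\[
 \gamma_{ii}\gamma_{jj}=\gamma_{ij}^2
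\]
as polynomials in $v$. If $\gamma_{ii}$ were irreducible over $\R$, it would
divide $\gamma_{ij}$, and $\gamma_{jj}$ would be a constant multiple of
$\gamma_{ii}$. Evaluation at $v_j$ excludes this. So $\gamma_{ii}$ is a
non-negative product of two linear forms, that is, $\gamma_{ii}=(y_i^Tv)^2$ for
some $y_i$. It follows that $\gamma_{ij}=\sigma_{ij}(y_i^Tv)(y_j^Tv)$ with
$\sigma_{ij}=\pm1$ and $\sigma_{ii}=1$.

Evaluation at a $v$ with all $y_i^Tv\ne0$ shows that $[\sigma_{ij}]\succeq0$.
This matrix is thus the Gram matrix of parallel unit vectors, and
$\sigma_{ij}=\sigma_i\sigma_j$ for some signs $\sigma_i$. Replacing $y_i$ by
$\sigma_iy_i$ proves~\eqref{eq:ZY} for $\Delta=vv^T$, and hence for all
$\Delta$. The values $\gamma_{ii}(v_l)$ give the claim about $V^TY$.

Finally, let $V'$ be another generic matrix, giving $Z'$ and $Y'$. Choose a
generic $V''$ for which $V''^TY$ and $V''^TY'$ are non-singular.
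By~\eqref{eq:ZY}, the vector $Z(V''^TY)^{-1}e_i$ is a null vector of
$\Phi_P(v_l''v_l''^T)$ for all $l\neq i$, so it is a non-zero multiple of
$z_i''$. Hence $\range Z=\range Z''$, and in the same way
$\range Z'=\range Z''$.
\end{proof}

\subsection{Linearity of the state-costate relation}
\label{sec:lin}

Fix a matrix in $\R^{n\times p}$ that is generic at all points of a small open
ball $\cO\subset\Sy^n_{++}$. If $\cO$ is small enough, $Z(P)$ and $Y(P)$ in
Lemma~\ref{lem:det} can be chosen analytic on $\cO$. This is because $z_i$ spans
the null space of an analytic matrix of constant rank, $y_iy_i^T$ is then
analytic and non-zero, and the signs $\sigma_{ij}$ are continuous.

Consider vectors $h=(x,\lambda,y,\mu)\in\R^m\times\R^m\times\R^n\times\R^n$,
where $\lambda$ and $\mu$ play the role of costates, and define
\begin{equation}
 \Theta(P)\triangleq\begin{bmatrix}Z(P)\\f(P)Z(P)\\Y(P)\\PY(P)\end{bmatrix},
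 \qquad \rho_P(h)\triangleq\mu-Py.
\end{equation}

\begin{lemma}
\label{lem:lin}
There is a linear space $\cL$ of dimension $n+p$ such that
$\cL\cap\ker\rho_P=\range\Theta(P)$ for all $P\in\cO$.
\end{lemma}

\begin{proof}
Fix $P\in\cO$, and let $v$ be the first column of any $V\in\R^{n\times p}$ that
is generic at $P$. Such $v$ are dense in $\R^n$. It is first shown that
\begin{equation}
 v^TY\zeta=0\quad\Longrightarrow\quad
 \mathrm{D}\Theta[vv^T]\,\zeta\in\range\Theta. \label{eq:leaf}
\end{equation}
Let $z_i'$ and $y_i'$ be the vectors that Lemma~\ref{lem:det} associates with
$(P,V)$, and put $P_s\triangleq P+svv^T$ for small $s\ge0$. Then $V$ is generic
at $P_s$. For $i\ne1$ it holds that $v^Ty_i'=0$, so $(z_i',y_i')$ is
deterministic at $P_s$ by Lemma~\ref{lem:basic}(c). Therefore
$\Phi_{P_s}(v_lv_l^T)z_i'=0$ for $l\ne i$, and $z_i'\in\cN(P_s)$.

Now let $\zeta\neq0$, $x=Z\zeta$ and $y=Y\zeta$, with $v^Ty=0$. Then
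$x\in\cN(P)$ and $\Phi_P(vv^T)x=0$, so $x$ is a combination of
$z_2',\dots,z_p'$. Hence $x=Z(P_s)\zeta(s)$, where
$\zeta(s)\triangleq Z(P_s)^\dagger x$. By Lemma~\ref{lem:basic}(c),
$f(P_s)x=f(P)x$ and $(x,y)$ is deterministic at $P_s$. The latter gives
$Y(P_s)\zeta(s)=\pm y$, and the sign is positive by continuity. Also
$P_sy=Py$. Thus $\Theta(P_s)\zeta(s)$ is constant, and differentiation at $s=0$
gives~\eqref{eq:leaf}.

Let $\Pi\triangleq I-\Theta\Theta^\dagger$ and
$q_i(v)\triangleq\Pi\,\mathrm{D}\Theta[vv^T]e_i$, which is quadratic in $v$. The
choice $\zeta=(y_1^Tv)e_i-(y_i^Tv)e_1$ in~\eqref{eq:leaf} gives
\[
 (y_1^Tv)\,q_i(v)=(y_i^Tv)\,q_1(v)
\]
on a dense set, and hence for all $v$. Since $y_1$ and $y_2$ are linearly
independent, $y_1^Tv$ divides every component of $q_1$. So
$q_1(v)=(y_1^Tv)Cv$ for a matrix $C$ with $n$ columns, and then
$q_i(v)=(y_i^Tv)Cv$ for all $i$. By linearity,
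\begin{equation}
 \mathrm{D}\Theta[\Delta]=C\Delta Y+\Theta\,\Omega(\Delta),\qquad
 \Omega(\Delta)\triangleq\Theta^\dagger\mathrm{D}\Theta[\Delta],
 \label{eq:first}
\end{equation}
for all $\Delta\in\Sy^n$. The vectors $\Delta y_1$ fill $\R^n$,
so~\eqref{eq:first} determines $C$ as an analytic function of $P$.

Differentiating $\rho_P(\Theta(P))=0$ gives
$\rho_P(\mathrm{D}\Theta[\Delta])=\Delta Y$, and hence $\rho_P(C)=I$. It follows
that $\cL(P)\triangleq\range[\Theta,\ C]$ has dimension $n+p$, and that it meets
$\ker\rho_P$ in $\range\Theta$.

It remains to show that $\cL(P)$ is constant. Differentiate~\eqref{eq:first} in
a direction $\Delta'$. All terms on the right except
$\mathrm{D}C[\Delta']\Delta Y$ have their columns in $\cL(P)$. The second
derivative of $\Theta$ is symmetric in $\Delta$ and $\Delta'$, so for all
$u,v\in\R^n$ and $\zeta\in\R^p$,
\[
 (v^TY\zeta)\,\mathrm{D}C[uu^T]v-(u^TY\zeta)\,\mathrm{D}C[vv^T]u\in\cL(P).
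\]
Since $\rank Y\ge2$, for a dense set of $(u,v)$ there is a $\zeta$ with
$v^TY\zeta=1$ and $u^TY\zeta=0$. Hence $\mathrm{D}C[uu^T]v\in\cL(P)$ for all $u$
and $v$. Together with~\eqref{eq:first}, this shows that every first derivative
of the full column rank matrix $[\Theta,\ C]$ has its columns in the range of
that matrix. The range is therefore constant on $\cO$.
\end{proof}

\subsection{Recovering a convex stage cost}

So far the analysis has been local. Convexity of the stage cost is obtained by
following $\cL$ all the way to $P=0$. For $h_0=(x_0,\lambda_0,y_0,\mu_0)$ and
$h=(x,\lambda,y,\mu)$ in $\cL$, define
\begin{equation}
 \ell(h_0,h)\triangleq x_0^T\lambda-y_0^T\mu. \label{eq:ell}
\end{equation}

\begin{lemma}
\label{lem:conv}
The form $\ell$ is symmetric and positive semidefinite on $\cL$. If $h\in\cL$
satisfies $\ell(h,h)=0$ and $\mu=0$, then $\lambda=0$.
\end{lemma}

\begin{proof}
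Introduce the sets
\[
 \cM\triangleq\{(P,h)\in\Sy^n_{++}\times\cL\mid \mu=Py,\ y\ne0\},\qquad
 \cL_+\triangleq\{h\in\cL\mid y^T\mu>0\}.
\]
The map $\Delta\mapsto\Delta y$ is onto when $y\neq0$, so $\cM$ is an analytic
manifold. Its projection to $\cL_+$ has convex fibers, and it has the continuous
section $P=\mu\mu^T/(y^T\mu)+I-yy^T/(y^Ty)$. The quadratic form $y^T\mu$ is
positive definite on $\range\Theta(P)$, $P\in\cO$, so it has at least two
positive squares on $\cL$. Hence $\cL_+$ is connected, and so is $\cM$. By
Lemma~\ref{lem:lin} and~\eqref{eq:ZY}, the analytic conditions
\begin{equation}
 f(P)x=\lambda,\qquad (x,y)\text{ is deterministic at }P \label{eq:onM}
\end{equation}
hold on the open part of $\cM$ where $P\in\cO$. They therefore hold on all of
$\cM$.

For every $P\succ0$ there is an $h_0$ with $(P,h_0)\in\cM$. Indeed,
$\dim\cL>n$, so $\cL\cap\ker\rho_P$ contains some $h_0\ne0$. If $y_0=0$, then
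$\mu_0=0$ and $h_0\in\range\Theta(P')$ for $P'\in\cO$. This is impossible, since
$Y(P')$ has full column rank.

\emph{Symmetry.} Let $(P,h_0)\in\cM$, scaled so that $\|y_0\|=1$, and let
$h\in\cL$. With $a\triangleq\mu-Py$, the matrix
\begin{equation}
 \Delta\triangleq ay_0^T+y_0a^T-(a^Ty_0)y_0y_0^T \label{eq:Delta}
\end{equation}
satisfies $\Delta y_0=a$, so $(\Delta,h)$ is tangent to $\cM$ at $(P,h_0)$.
Differentiating the first condition in~\eqref{eq:onM} gives
\begin{equation}
 \lambda=f(P)x+\Phi_P(\Delta)x_0. \label{eq:tan}
\end{equation}
Multiply by $x_0^T$ and use~\eqref{eq:onM} for $h_0$ to obtain
$x_0^T\lambda=\lambda_0^Tx+y_0^T\mu-\mu_0^Ty$. This says that
$\ell(h_0,h)=\ell(h,h_0)$. It holds for all $h_0$ in the open cone $\cL_+$, and
hence for all $h_0\in\cL$.

\emph{Semidefiniteness.} Fix $P\succ0$ and consider the quadratic form
\[
 g_P(h)\triangleq\ell(h,h)+y^TPy-x^Tf(P)x
\]
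on $\cL$. Every $h\in\cL_+$ belongs to a point of $\cM$, so $g_P\ge0$ on $\cL_+$
by~\eqref{eq:onM} and~\eqref{eq:max}. Moreover, $g_P(h_0)=0$ if
$(P,h_0)\in\cM$. A quadratic form with a local minimum is positive semidefinite.
Hence
\begin{equation}
 0\le x^Tf(P)x\le\ell(h,h)+y^TPy\quad\text{for all }h\in\cL,\ P\succ0,
 \label{eq:dom}
\end{equation}
and $P\to0$ gives $\ell(h,h)\ge0$.

\emph{The last claim.} Let $\ell(h,h)=0$ and $\mu=0$, and use~\eqref{eq:tan} at
$P=\varepsilon I$ with $0<\varepsilon\le1$. By Lemma~\ref{lem:basic}(a),
$\Phi_P(P)\preceq f(P)\preceq f(I)$. From~\eqref{eq:dom},
\[
 \|f(P)x\|^2\le\|f(I)\|\,x^Tf(P)x\le\varepsilon\|f(I)\|\,\|y\|^2.
\]
In~\eqref{eq:Delta} now $a=-\varepsilon y$, so $\pm\Delta\preceq cP$ with
$c\triangleq3\|y\|$. Thus $\pm\Phi_P(\Delta)\preceq c\,\Phi_P(P)$, which means
that $\Phi_P(\Delta)=\Phi_P(P)^{1/2}\,\Xi\,\Phi_P(P)^{1/2}$ for some $\Xi$ with
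$\|\Xi\|\le c$. Consequently
\[
 \|\Phi_P(\Delta)x_0\|^2\le c^2\|f(I)\|\,x_0^T\Phi_P(P)x_0
 =\varepsilon c^2\|f(I)\|.
\]
Both terms in~\eqref{eq:tan} tend to zero with $\varepsilon$, so $\lambda=0$.
\end{proof}

\subsection{Constructing the Riccati step}
\label{sec:constr}

Choose coordinates on $\cL$, and write $\lambda=\Lambda h$, $\mu=Mh$ and
$\ell(h_0,h)=h_0^TLh$. Lemma~\ref{lem:conv} states that $L\succeq0$ and
$\ker L\cap\ker M\subseteq\ker\Lambda$. The constraint in
\begin{equation}
 x^TR(P)x\triangleq\min_{a,\,y}\big\{\|a\|^2+y^TPy\;\big|\;
   L^{1/2}a+M^Ty=\Lambda^Tx\big\} \label{eq:R}
\end{equation}
can therefore be satisfied for every $x$. Its solutions can be parametrized as
$a=\bar Ax+\bar Bw$ and $y=Ax+Bw$, with $w$ free. Hence $R$ is a Riccati step
with the weight $Q=[\bar A,\ \bar B]^T[\bar A,\ \bar B]\succeq0$. Solving the
least-norm problem~\eqref{eq:R} gives
\[
 R(P)=\Lambda S^\dagger\Lambda^T,\qquad S\triangleq L+M^TP^{-1}M,
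\]
where $\ker S\subseteq\ker\Lambda$.

Let $P\in\cO$ and $h_0\in\range\Theta(P)$. From~\eqref{eq:ell},
$Lh_0=\Lambda^Tx_0-M^Ty_0$. Since $Mh_0=Py_0$, it follows that
$Sh_0=\Lambda^Tx_0$, and hence
\[
 R(P)x_0=\Lambda S^\dagger Sh_0=\Lambda h_0=f(P)x_0.
\]
Here $x_0$ is an arbitrary element of the $p$-dimensional space $\cN(P)$. Thus
all minors of $f-R$ of order $r-p+1$ vanish on $\cO$, and by analyticity on all
of $\Sy^n_{++}$. It has been proved that
\begin{equation}
 \text{\eqref{eq:ass} implies }\ \delta\le r-p. \label{eq:key}
\end{equation}

\begin{theorem}
\label{thm:main}
For every concave step $f:\Sy^n_{++}\to\Sy^m_+$ and every $k\ge1$,
\begin{equation}
 \min\{2k,\;k+\delta,\;r\}\;\le\;d(k)\;\le\;\min\{k+\delta,\;r\}.
 \label{eq:main}
\end{equation}
In particular, $d(k)=\min\{k+\delta,r\}$ whenever $k\ge\delta$.
\end{theorem}

\begin{proof}
The upper bound is part of Lemma~\ref{lem:d}. For the lower bound, assume that
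$d(k)<r$, and let $p>k$ be the smallest integer with $d(p)=r$. By
Lemma~\ref{lem:d}, the first $p$ increments of $d$ are positive and
non-increasing. If $d(k)-d(k-1)\ge2$, then $d(k)\ge2k$. Otherwise the increments
with indices $k,\dots,p$ all equal one. There are at least two of them,
so~\eqref{eq:ass} holds, and $d(k)=k+r-p\ge k+\delta$ by~\eqref{eq:key}.
\end{proof}

\begin{corollary}
\label{cor:inv}
Let $f$ be a concave step.
\begin{enumerate}
\item[(a)] If $d(k)<\min\{2k,r\}$ for some $k$, then $\delta=d(k)-k$.
\item[(b)] If $\delta\le r/2$, then
\[
 \max_{P\succ0,\ \Delta\succeq0}
   \Big(\rank\big(f(P+\Delta)-f(P)\big)-\rank\Delta\Big)
 =\min_R\max_{P\succ0}\rank\big(f(P)-R(P)\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), both minima in~\eqref{eq:main} must equal $k+\delta$. In (b), the left
hand side is $\max_{k\ge0}(d(k)-k)$. It is at most $\delta$, and
$d(\delta)=2\delta$.
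\end{proof}

\begin{remark}
The semidefinite weights admitted in~\cite{nielsen17} are needed in the
definition of $\delta$. For $n\ge3$, the Schur complement of $P$ with respect to
its last diagonal entry is a Riccati step with $Q=0$, $d(1)=1$ and $r=n-1$.
Unlike the steps with a positive definite input weight, it has no continuous
extension to $\Sy^n_+$. If only those steps were allowed,~\eqref{eq:main} would
fail for $k=1$.
\end{remark}

\begin{remark}
Two devices in the derivation are classical. The symmetry of second derivatives
is used in Section~\ref{sec:lin} in the spirit of proofs of Liouville's theorem
on conformal maps. The stage cost in~\eqref{eq:R} is a finite-dimensional form
of the Krein-von Neumann extension of a positive operator, see~\cite{ando}.
\end{remark}

\section{Extension to the Whole Horizon}
\label{sec:hor}

Theorem~\ref{thm:main} describes the worst case in one step. It will now be
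shown that the worst cases of consecutive steps typically occur together. Let
$f_0,\dots,f_{t_m-1}$ be concave steps with $m=r=n$, rank functions $d_t$ and
defects $\delta_t$. By Lemma~\ref{lem:basic}, their values are positive
definite. Consider the recursion
\begin{equation}
 P_t=T_t^Tf_t(P_{t+1})T_t,\qquad t=t_m-1,\dots,0, \label{eq:rec}
\end{equation}
where the non-singular matrix $T_t$ replaces $x$ by $T_tx$ in the cost and the
dynamics of stage $t$. Let $\tilde P_t$ be given by the same recursion, started
from $\tilde P_{t_m}=P_{t_m}+VV^T$ with $P_{t_m}\succ0$, $V\in\R^{n\times k}$
and $1\le k\le n$.

\begin{theorem}
\label{thm:hor}
Define $k_{t_m}\triangleq k$ and $k_t\triangleq d_t(k_{t+1})$, so that
\begin{equation}
 \min\{2k_{t+1},\;k_{t+1}+\delta_t,\;n\}\le k_t\le
 \min\{k_{t+1}+\delta_t,\;n\}. \label{eq:kt}
\end{equation}
Then $\rank(\tilde P_t-P_t)\le k_t$ in~\eqref{eq:rec}. Equality holds at all
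stages for every $(P_{t_m},V,T_0,\dots,T_{t_m-1})$ outside a set of Lebesgue
measure zero.
\end{theorem}

\begin{proof}
The bounds~\eqref{eq:kt} are Theorem~\ref{thm:main}, and the rank inequality
follows by induction from the definition of $d_t$.

By Lemma~\ref{lem:basic}(a), the rank of $f_t(P+\Delta)-f_t(P)$ depends on
$\Delta\succeq0$ only through $W=\range\Delta$. Call $(P,W)$ good for $f_t$ if
this rank is $d_t(\dim W)$. For almost every $(P_{t_m},V)$, the space $\range V$
has dimension $k$ and $(P_{t_m},\range V)$ is good for $f_{t_m-1}$.

Assume that the pair entering $f_t$ is good and has dimension $k_{t+1}$, where
$t\ge1$. Then $f_t$ produces a pair $(P,W)$ with $\dim W=k_t$, and the pair
entering $f_{t-1}$ is $(T_t^TPT_t,\,T_t^TW)$. Every pair of dimension $k_t$ is
obtained in this way, with either sign of $\det T_t$. To see this, transform
both positive definite matrices to $I$, and match the subspaces by an orthogonal
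matrix, whose determinant can be chosen freely. The $T_t$ that do not give a
good pair thus lie in the zero set of an analytic function that is not
identically zero on either component of the non-singular matrices. This is a
null set, and induction and Fubini's theorem complete the proof.
\end{proof}

\begin{corollary}
Assume in Theorem~\ref{thm:hor} that $k=1$, that all stages have the same defect
$\delta\ge1$, and that the horizon is long enough. Outside the exceptional set,
the number $j$ of stages after which the modification first has rank $n$
satisfies
\[
 \Big\lceil\frac{n-1}{\delta}\Big\rceil\;\le\;j\;\le\;
 \Big\lceil\frac n\delta\Big\rceil+\lceil\log_2\delta\rceil-1.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:kt}, each stage adds at most $\delta$ to the rank. While the rank
is below $\delta$, it at least doubles or reaches $n$, so it is at least
$\delta$ after $\lceil\log_2\delta\rceil$ stages. From then on, each stage adds
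$\delta$ until $n$ is reached.
\end{proof}

\begin{remark}
Genericity cannot be dropped from Theorem~\ref{thm:hor}, as
Example~\ref{ex:low} shows. However, for any fixed matrices $T_t$ the map
$P_{t_m}\mapsto P_t$ is itself a concave step, being a composition of monotone
concave maps. Theorem~\ref{thm:main} applies to it with its own $\delta$ and
$r$, also in the time-invariant case.
\end{remark}

\section{Examples}
\label{sec:ex}

The first two examples show that both sides of~\eqref{eq:main} are attained, for
all $k$ at once. In them $m=r=n$, and $J_c$ is the diagonal projection on the
first $c$ coordinates.

\begin{example}[The lower bound]
\label{ex:low}
Let $0\le c\le n/2$. The system $y=x+\xi J_cx$, which has a single noise source,
gives $f(P)=P+J_cPJ_c$. The range of $f(P+VV^T)-f(P)$ is the direct sum of the
ranges of $J_cV$ and $(I-J_c)V$. Hence
\[
 d(k)=\min\{k,c\}+\min\{k,n-c\}=\min\{2k,\;k+c,\;n\}.
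\]
The choice $R(P)=P$ shows that $\delta\le c$, and $d(c)=2c$ together with
Lemma~\ref{lem:d} shows that $\delta\ge c$. The lower bound is thus attained for
every defect up to $n/2$. If this step is repeated with $T_t=I$, the same direct
sum is reproduced at each stage, and the rank never exceeds $2k$.
\end{example}

\begin{example}[The upper bound]
Let $0\le c<n$ and $f(P)=P+(\tr P)J_c$. This step arises from~\eqref{eq:noise}
with $A=I$ and the noise matrices $e_ie_j^T$, $i\le n$, $j\le c$. For $V\ne0$,
the modification has the range $\range V+\range J_c$. Hence
$d(k)=\min\{k+c,n\}$. As above, $R(P)=P$ and $d(1)=1+c$ give $\delta=c$.
\end{example}

\begin{example}[Few noisy channels]
Let $f$ be the step for~\eqref{eq:noise}, and let $R$ be the step without noise,
with gain $K$. Let $\nu$ be the rank of the matrix obtained by stacking all
$[A_i,\ B_i]$ on top of each other. Then $f\succeq R$, and
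$x^Tf(P)x=x^TR(P)x$ when $(A_i+B_iK)x=0$ for all $i$. Hence $\delta\le\nu$. If
the noise affects only the actuators, then all $A_i$ vanish, and the rank grows
by at most $n_w$ per stage however many noise sources there are.
\end{example}

\section{Conclusions}
\label{sec:concl}

This work determines how far the rank preservation behind the modification
of Riccati factorizations extends to real analytic, concave recursions. Until it
saturates, the worst-case rank of a modification either at least doubles in a
step, or increases by exactly the distance from that step to a deterministic
Riccati step with semidefinite weights. For steps of full rank and positive
defect in generic time-varying coordinates, a modification of rank one has full
rank after at most $n-1$ stages, so exact low-rank propagation is confined to a
part of the horizon whose length does not grow with the horizon. Steps that are
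not concave, as in min-max control, and bounds on the numerical rank are not
covered here.

\end{document}
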